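\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\px}{\partial_x}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Stability thresholds for delayed KdV--type systems]{Stability thresholds of optimal order for higher-order dispersive systems with time--delay: The case of the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

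\begin{abstract}
We consider on the real line the equation
\[
u_t+(-1)^{j+1}\px^{2j+1}u+(-1)^m\px^{2m}u+u^pu_x+\lambda_0(x)u+\lambda(x)u(x,t-\tau)=0,
\]
with integers $1\le m\le j$, $1\le p\le 2j$ and bounded coefficients. For $\gamma>0$ and $1\le q<\infty$ we determine, up to constant factors, the largest bound on $\|(\gamma+|\lambda|-\lambda_0)_+\|_{L^q}$ that guarantees exponential decay for all data of a prescribed size. When $\gamma\ge1$, this threshold has order $\gamma^{1-1/((2j+1)q)}$ for small data and order $\gamma^{1-1/(2mq)}$ for arbitrary data. The gap is due to nonlinear stationary waves confined by strong damping. It follows that the exponent in two stability theorems of Capistrano--Filho, Gallego and Komornik is optimal when $m=j$, and that these theorems fail as stated when $m<j$. For $p=1$ and $\lambda=0$ we give an example in which increasing an indefinite damping destroys global stability. For the KdV--Burgers equation we also identify the best constant that is valid for all $\gamma$.
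\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model description}
The Korteweg--de Vries (KdV) and Kawahara equations describe long waves of small amplitude in a dispersive medium. With viscosity, a damping term and a delayed feedback, they lead to the family of systems
\begin{equation}\label{main}
\begin{cases}
u_t+Pu+u^pu_x+\lambda_0(x)u+\lambda(x)u(x,t-\tau)=0&\text{in }\R\times(0,\infty),\\
u=u_0&\text{in }\R\times[-\tau,0],
\end{cases}
\end{equation}
where
\[
P=(-1)^{j+1}\px^{2j+1}+(-1)^m\px^{2m}.
\]
Solutions and coefficients are real. Throughout the paper, $\tau>0$, $\lambda_0,\lambda\in L^\infty(\R)$, $u_0\in C([-\tau,0];L^2(\R))$ and
\begin{equation}\label{ass}
j,m,p\in\mathbb N,\qquad 1\le m\le j,\qquad 1\le p\le 2j,\qquad 1\le q<\infty .
\end{equation}
The case $j=m=p=1$ is the KdV--Burgers equation.

All solutions decay exponentially if $\lambda_0-|\lambda|\ge\gamma>0$. We ask by how much, measured in $L^q(\R)$, this inequality may be violated before stability can be lost. Energy estimates give a sufficient condition, but they do not see the derivative of highest order in $P$. Dispersion carries waves away from the region where energy is supplied, so one may expect that these estimates can be substantially improved. We show that this is so for small data and is not so for large data, and we find the transition between the two cases.

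\subsection{Review of the results in the literature}
Cavalcanti, Domingos Cavalcanti, Komornik and Rodrigues \cite{CCKR} proved the exponential stability of the KdV--Burgers equation on $\R$ with a damping that may change sign, under an $L^q$ smallness condition. Gallego and Pazoto \cite{GP} treated more general nonlinearities, and Komornik and Pignotti \cite{KP} added the delayed term.

The system \eqref{main}, with $p<2j$, was studied by Capistrano--Filho, Gallego and Komornik \cite{CGK}. Their Theorems 1.4 and 1.5 state that all solutions decay exponentially provided that
\begin{equation}\label{cgk1}
\lambda_0\ge\gamma_0-\beta_0,\qquad \frac{e^\tau+1}{2}|\lambda|\le\gamma_1+\beta,\qquad 0\le\gamma_1<\gamma_0,
\end{equation}
with functions $\beta_0,\beta$, which we take to be nonnegative, such that
\begin{equation}\label{cgk2}
\|\beta_0+\beta\|_{L^q}<\Big(\frac{\gamma_0-\gamma_1}{c_q}\Big)^{1-\frac1{2jq}} .
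\end{equation}
Here $c_q$ depends only on $q$ and $j$, and their Theorem 1.4 is the case $\beta_0=0$. The theorems are stated for all $m\le j$, while the computations are carried out for $m=j$. For $j=1$ one has $c_q=(1-\frac1{2q})(2/q)^{1/(2q-1)}$, as in \cite{CCKR,KP}. We are not aware of any example that limits conditions of this kind, or of any improvement of them that uses the dispersion.

The closest examples of nondecaying solutions concern bounded intervals. For the KdV equation with $u(0)=u(L)=u_x(L)=0$ there are stationary cnoidal waves that lose no energy at the boundary. They were found by Goubet and Shen \cite{GS} and by Doronin and Natali \cite{DN}. Faminskii and Nikolaev \cite{FN} classified them and treated the modified KdV equation too. These works concern third-order equations, whose stationary form reduces to a conservative system with one degree of freedom. We need such waves for every order and every power, and we need them to persist on the whole line in the presence of viscosity.

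\subsection{Main results}
We write $\|\cdot\|_r$ for the norm of $L^r(\R)$, and $q'$ for the exponent conjugate to $q$. The size of the data and the defect of the coefficients at the level $\gamma>0$ are
\[
\cN(u_0)=\Big(\|u_0(0)\|_2^2+\int_{-\tau}^0\!\int_\R|\lambda|u_0^2\,dx\,ds\Big)^{1/2},
\qquad
D_\gamma(\lambda_0,\lambda)=\|(\gamma+|\lambda|-\lambda_0)_+\|_q .
\]
Note that \eqref{cgk1} implies $D_{\gamma_0-\gamma_1}\le\|\beta_0+\beta\|_q$. For $0<N\le\infty$ we define the \emph{stability threshold} $R(\gamma,N)$ as the infimum of $D_\gamma(\lambda_0,\lambda)$ over all $\lambda_0,\lambda\in L^\infty(\R)$ for which some solution with $\cN(u_0)\le N$ does not decay exponentially in $L^2(\R)$. Finally, let
\begin{equation}\label{ell}
\sigma=\frac{4j-p}{2p},\qquad
\ell(\gamma,N)=\max\Big\{\gamma^{-\frac1{2m}},\ \min\big\{\gamma^{-\frac1{2j+1}},N^{-\frac1\sigma}\big\}\Big\},
\end{equation}
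so that $\ell(\gamma,\infty)=\gamma^{-1/(2m)}$. Our first result gives the order of the threshold for all $\gamma$ and $N$.

\begin{Theorem}\label{T1}
Assume \eqref{ass}. There are constants $c,C>0$, depending only on $j,m,p,q$, such that for all $\tau>0$, $\gamma>0$ and $0<N\le\infty$, with $\ell=\ell(\gamma,N)$,
\begin{equation}\label{law}
c\,\gamma\,\ell^{1/q}\le R(\gamma,N)\le C\,\gamma\,\ell^{1/q}.
\end{equation}
More precisely:
\begin{enumerate}
\item[(i)] If $D_\gamma(\lambda_0,\lambda)<c\gamma\ell^{1/q}$, then there is $\omega>0$ such that every solution of \eqref{main} with $\cN(u_0)\le N$ satisfies $\|u(t)\|_2\le2\cN(u_0)e^{-\omega t}$ for $t\ge0$.
\item[(ii)] There are $\Lambda\in L^\infty(\R)$ and $u_*\in H^{2j+1}(\R)$ such that $0<\|u_*\|_2\le N$,
\begin{equation}\label{stat}
Pu_*+u_*^pu_*'+\Lambda u_*=0,
\end{equation}
and $(\gamma-\Lambda)_+\le C\gamma\,\mathbf 1_{[-C\ell,C\ell]}$.
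\end{enumerate}
\end{Theorem}

The function $u_*$ is a stationary solution of \eqref{main} whenever $\lambda_0+\lambda=\Lambda$, whatever the delay. This settles the question of the exponent in \eqref{cgk2}.

\begin{Corollary}\label{C1}
Assume \eqref{ass}, and fix $\tau>0$, $c_*>0$ and $\alpha>1-\frac1{2mq}$. For every sufficiently large $\gamma_0$ there are bounded coefficients that satisfy \eqref{cgk1} with $\gamma_1=0$ and $\|\beta_0+\beta\|_q<c_*\gamma_0^\alpha$, and for which \eqref{main} has a nonzero stationary solution in $H^{2j+1}(\R)$. One may require either $\beta_0=0$ or $\lambda=\beta=0$.

In particular, the exponent in \eqref{cgk2} cannot be increased when $m=j$. When $m<j$, Theorems 1.4 and 1.5 of \cite{CGK} do not hold as stated, even if $c_q$ is replaced by a larger constant.
\end{Corollary}

In these examples the damping is very large outside a short interval, which \eqref{cgk1} allows. The next theorem shows, for $p=1$, that this strong damping is what keeps the solution from decaying.

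\begin{Theorem}\label{T2}
Let $1\le m\le j$, $p=1$ and $\lambda=0$, and let $\gamma$ be sufficiently large. Put $I=[-\gamma^{-1/(2m)},\gamma^{-1/(2m)}]$. There are $\Lambda_1,\Lambda_2\in L^\infty(\R)$, with
\[
\Lambda_1=\Lambda_2\ \text{ on }I,\qquad \gamma=\Lambda_1\le\Lambda_2\ \text{ on }\R\setminus I,
\]
such that:
\begin{enumerate}
\item[(i)] for $\lambda_0=\Lambda_1$, every solution of \eqref{main} decays exponentially in $L^2(\R)$;
\item[(ii)] for $\lambda_0=\Lambda_2$, solutions with small data decay exponentially, but there is a nonzero stationary solution in $H^{2j+1}(\R)$.
\end{enumerate}
\end{Theorem}

Our last result concerns the constants. Set
\begin{equation}\label{kappa}
\kappa_q=\inf_{0\ne f\in H^m(\R)}\frac{\|\px^mf\|_2^2+\|f\|_2^2}{\|f\|_{2q'}^2}>0 .
\end{equation}
For $m=1$ it is classical \cite{Nagy,Keller} that $\kappa_1=2$, and that for $q>1$ the infimum is attained at $\sech^{q-1}(x/(q-1))$. For instance, $\kappa_2=4/\sqrt3$.

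\begin{Theorem}\label{T3}
Let $j=m=p=1$.
\begin{enumerate}
\item[(i)] Let $1\le q<\infty$ and $0<N\le\infty$. The quotient $R(\gamma,N)/\gamma^{1-\frac1{2q}}$ is at least $\kappa_q$ for all $\gamma>0$, and it tends to $\kappa_q$ as $\gamma\to0$.
\item[(ii)] For $q=1,2$ we have $\limsup_{\gamma\to\infty}R(\gamma,\infty)/\gamma^{1-\frac1{2q}}\le K_q$, where
\[
K_1=2\Big(\frac{8\pi}{15}\Big)^{1/2}<1.3\,\kappa_1,\qquad
K_2=\frac43\Big(\frac{8\pi}5\Big)^{1/4}\Big(\frac75\Big)^{1/2}<1.023\,\kappa_2 .
\]
\end{enumerate}
\end{Theorem}

Thus, for $q=2$, the coefficient $(4/3)^{3/4}\approx1.24$ of $\gamma^{3/4}$ in \cite{CCKR,KP,CGK} can be raised to $\kappa_2\approx2.31$ and no further. Even if only large $\gamma$ are considered, the additional gain for arbitrary data is less than $2.3\%$, although small data tolerate a defect of order $\gamma^{5/6}$.

\subsection{Comments and article's structure}
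\begin{itemize}
\item[1.] The main construction is that of Theorem \ref{T1}(ii). We obtain a stationary wave of the inviscid equation on an interval from Boggio's formula and Schauder's theorem. We then extend it to the line by two boundary layers, inside which the damping acts as an almost lossless wall.
\item[2.] For $N=\infty$, Theorem \ref{T1}(i) is the energy argument of \cite{CCKR,KP,CGK}, written for general $m$, with the best constant and without the factor $(e^\tau+1)/2$. The functional is of the type used by Nicaise and Pignotti \cite{NP}. For finite $N$ we combine it with Kato's local smoothing identity \cite{Kato}, using a weight built from the defect. The functional $\int\varphi u\,dx$ in the proof of Theorem \ref{T2} is borrowed from the work of Mu\~noz and Ponce \cite{MP} on undamped equations.
\item[3.] Written out, \eqref{law} gives the following four regimes.
\end{itemize}
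\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Damping level}&\textbf{Size of the data}&\textbf{Order of $R(\gamma,N)$}\\ \hline
$\gamma\le1$&any $N$&$\gamma^{1-1/(2mq)}$\\ \hline
$\gamma\ge1$&$N\le\gamma^{\sigma/(2j+1)}$&$\gamma^{1-1/((2j+1)q)}$\\ \hline
$\gamma\ge1$&$\gamma^{\sigma/(2j+1)}\le N\le\gamma^{\sigma/(2m)}$&$\gamma N^{-1/(\sigma q)}$\\ \hline
$\gamma\ge1$&$N\ge\gamma^{\sigma/(2m)}$&$\gamma^{1-1/(2mq)}$\\ \hline
\end{tabular}
\end{center}
\medskip

Section \ref{S2} contains the well-posedness theory and the weighted estimates. Theorem \ref{T1}(i) is proved in Section \ref{S3}. In Section \ref{S4} we construct the stationary solutions and complete the proofs of Theorem \ref{T1} and Corollary \ref{C1}. Theorems \ref{T2} and \ref{T3} are proved in Section \ref{S5}, and Section \ref{S6} collects some remarks. Unless we say otherwise, constants depend only on $j,m,p,q$, and integrals without limits are taken over $\R$ with respect to $x$.

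\section{Well-posedness theory}\label{S2}

\subsection{Nonlinear system}
When $m<j$ the dissipation yields only $m$ derivatives, so we work in the space
\[
X_T=C([0,T];L^2(\R))\cap L^2(0,T;H^m(\R))\cap L^{4j+2}(0,T;L^\infty(\R)).
\]
By a solution of \eqref{main} we mean a function $u\in C([-\tau,\infty);L^2(\R))$ that equals $u_0$ on $[-\tau,0]$, belongs to $X_T$ for every $T>0$, and satisfies Duhamel's formula for the semigroup $e^{-tP}$.

\begin{Proposition}\label{wp}
Assume \eqref{ass}. For every $u_0\in C([-\tau,0];L^2(\R))$ the system \eqref{main} has exactly one solution, and
\begin{equation}\label{energy}
\frac d{dt}\|u\|_2^2=-2\|\px^mu\|_2^2-2\int\big(\lambda_0u+\lambda u(t-\tau)\big)u .
\end{equation}
\end{Proposition}

\begin{proof}
By van der Corput's lemma, the unitary group with symbol $e^{it\xi^{2j+1}}$ maps $L^1$ to $L^\infty$ with norm at most $C|t|^{-1/(2j+1)}$. By the abstract Strichartz estimate \cite[Theorem 1.2]{KT}, a unitary group with this decay is bounded from $L^2$ to $L^{4j+2}_tL^\infty_x$. The operator $e^{-tP}$ is the product of this group and the multiplier $e^{-t\xi^{2m}}$, whose kernel has an $L^1$ norm independent of $t$. Using also Plancherel's theorem and Minkowski's inequality, we find that the mild solution of $v_t+Pv=f$ satisfies
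\begin{equation}\label{lin}
\|v\|_{X_T}\le C\big(\|v(0)\|_2+\|f\|_{L^1(0,T;L^2)}\big),\qquad T\le1.
\end{equation}
H\"older's inequality gives
\[
\|v_1\cdots v_p\,\px v_{p+1}\|_{L^1(0,T;L^2)}\le CT^{\frac12-\frac p{4j+2}}\prod_{i=1}^{p+1}\|v_i\|_{X_T},
\]
and the power of $T$ is positive. For $T\le\tau$ the delayed term is a given source. The contraction principle therefore yields local existence and uniqueness, on a time interval that depends only on $\tau$, the coefficients and a bound for $\sup_{[-\tau,0]}\|u_0\|_2$.

The identity $\frac d{dt}\|v\|_2^2+2\|\px^mv\|_2^2=2\int fv$ extends from smooth solutions to mild ones by \eqref{lin}. Since $\int u^{p+1}u_x=0$ for $u\in H^1(\R)$, we get \eqref{energy}. By \eqref{energy} and Gronwall's lemma, $\sup_{[-\tau,t]}\|u\|_2$ grows at most exponentially, so the solution is global.
\end{proof}

\subsection{Scaling}
Given any length $\ell>0$, put $v(x,t)=\ell^{2j/p}u(\ell x,\ell^{2j+1}t)$. Then
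\begin{equation}\label{scaled}
v_t+P_\nu v+v^pv_x+av+d\,v(t-\theta)=0,\qquad P_\nu=(-1)^{j+1}\px^{2j+1}+\nu(-1)^m\px^{2m},
\end{equation}
where $a=\ell^{2j+1}\lambda_0(\ell\,\cdot)$, $d=\ell^{2j+1}\lambda(\ell\,\cdot)$ and $\theta=\tau\ell^{-2j-1}$. The new viscosity and the new damping level are
\begin{equation}\label{nueps}
\nu=\ell^{2j+1-2m},\qquad\eps=\gamma\ell^{2j+1}.
\end{equation}
Thus $\nu\le\eps$ if and only if $\ell\ge\gamma^{-1/(2m)}$, and $\eps\le1$ if and only if $\ell\le\gamma^{-1/(2j+1)}$. Moreover,
\begin{equation}\label{norms}
\|v\|_2=\ell^\sigma\|u\|_2,\qquad\cN(v_0)=\ell^\sigma\cN(u_0),\qquad
\|(\eps+|d|-a)_+\|_q=\eps\,\frac{D_\gamma(\lambda_0,\lambda)}{\gamma\ell^{1/q}},
\end{equation}
where the first equality is taken at corresponding times, and $\cN(v_0)$ is computed with $d$ and $\theta$.

\subsection{Weighted estimates}
Given $0\le b\in L^1(\R)$ with $\|b\|_1\le1$, define
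\begin{equation}\label{weight}
w=\frac1\pi\,b*\sech,\qquad\phi(x)=1+\int_{-\infty}^xw(y)\,dy .
\end{equation}
Then $0\le w\le\|b\|_1$, $1\le\phi\le2$ and $|w^{(k)}|\le C_kw$ for every $k$. The constants in the next two lemmas do not depend on $b$. If $b=0$, all terms containing $w$ are understood to vanish.

\begin{Lemma}\label{interp}
For every $\eta>0$ there is $C_\eta$ such that, for all $f\in L^2(\R)\cap H^j_{\rm loc}(\R)$,
\begin{equation}\label{i1}
\int bf^2+\sum_{k<j}\int w(\px^kf)^2\le\eta\int w(\px^jf)^2+C_\eta\int wf^2 .
\end{equation}
If $\|f\|_2\le3$, then also
\begin{equation}\label{i2}
\int w|f|^{p+2}\le\eta\int w(\px^jf)^2+C_\eta\int wf^2 .
\end{equation}
\end{Lemma}

\begin{proof}
On an interval $I$ of length one we have $\max_Iw\le e\min_Iw$ and $\int_Ib\le C\min_Iw$. Let $A_k=\|\px^kf\|_{L^2(I)}$. The Gagliardo--Nirenberg inequalities on $I$ read
\[
A_k\le CA_j^{k/j}A_0^{1-k/j}+CA_0,\qquad
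\|f\|_{L^\infty(I)}\le CA_j^{\frac1{2j}}A_0^{1-\frac1{2j}}+CA_0 .
\]
Since $p<4j$, Young's inequality gives, for every $\eta>0$,
\[
\|f\|^2_{L^\infty(I)}+\sum_{k<j}A_k^2\le\eta A_j^2+C_\eta A_0^2,\qquad
\int_I|f|^{p+2}\le\eta A_j^2+C_\eta\Big(A_0^{\frac{4jp}{4j-p}}+A_0^p\Big)A_0^2 .
\]
Multiply by $\min_Iw$, sum over the intervals $I=[n,n+1]$, and rename $\eta$.
\end{proof}

Differential inequalities in $t$ are understood in the sense of distributions.

\begin{Lemma}\label{kato}
Let $0<\nu\le1$, $f\in L^1(0,T;L^2(\R))$, and let $v\in C([0,T];L^2(\R))$ be a mild solution of $v_t+P_\nu v=f$. Then $\sqrt w\,\px^jv\in L^2(\R\times(0,T))$ and
\[
\frac d{dt}\int\phi v^2+2\int w(\px^jv)^2\le C\int wv^2+2\int\phi fv .
\]
\end{Lemma}

\begin{proof}
For smooth solutions, integration by parts gives
\begin{align*}
2\int\phi\,vP_\nu v={}&(2j+1)\int w(\px^jv)^2+2\nu\int\phi(\px^mv)^2\\
&+\sum_{k<j}\alpha_k\int w^{(2j-2k)}(\px^kv)^2+\nu\sum_{k<m}\alpha'_k\int w^{(2m-2k-1)}(\px^kv)^2,
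\end{align*}
with numbers $\alpha_k,\alpha_k'$ depending only on $j$ and $m$. By \eqref{i1}, the second line is at least $-\int w(\px^jv)^2-C\int wv^2$. This proves the inequality for smooth solutions. In general we mollify $v(0)$ and $f$ in $x$. The corresponding solutions converge to $v$ in $C([0,T];L^2(\R))$. The inequality, integrated between any two times, then passes to the limit by weak lower semicontinuity.
\end{proof}

\section{Exponential stabilization: damped and delayed system}\label{S3}

For a solution $v$ of \eqref{scaled}, a weight $\phi$ as in \eqref{weight} and $\mu>0$, consider the Lyapunov functional
\[
\cL(t)=\int\phi v^2(t)+\cM(t),\qquad
\cM(t)=\int_{t-\theta}^te^{\mu(s-t+\theta)}\int\phi|d|v^2(s)\,dx\,ds .
\]
Differentiating $\cM$ and using $2|v\,v(t-\theta)|\le v^2+v^2(t-\theta)$, we obtain
\begin{equation}\label{delay}
\cM'-2\int\phi\big(av+d\,v(t-\theta)\big)v\le-\mu\cM-2\int\phi(a-|d|)v^2+(e^{\mu\theta}-1)\|d\|_\infty\int\phi v^2 .
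\end{equation}
We always take $\mu$ so small that $e^{\mu\theta}\le2$. Then
\begin{equation}\label{equiv}
\|v(t)\|_2^2\le\cL(t),\qquad\cL(0)\le4\cN(v_0)^2 .
\end{equation}

\subsection{Arbitrary data}

\begin{Proposition}\label{global}
If $D_\gamma(\lambda_0,\lambda)<\kappa_q\gamma^{1-\frac1{2mq}}$, then there is $\omega>0$ such that every solution of \eqref{main} satisfies $\|u(t)\|_2\le2\cN(u_0)e^{-\omega t}$.
\end{Proposition}

\begin{proof}
Choose $0<\tilde\gamma<\gamma$ with $D_\gamma\le\kappa_q\tilde\gamma^{1-1/(2mq)}$. By H\"older's inequality and a dilation in \eqref{kappa},
\[
\int(\gamma+|\lambda|-\lambda_0)f^2\le D_\gamma\|f\|_{2q'}^2\le\|\px^mf\|_2^2+\tilde\gamma\|f\|_2^2,\qquad f\in H^m(\R).
\]
Take $\ell=1$ and $\phi=1$, so that $v=u$. From \eqref{energy} and \eqref{delay} we get
\[
\cL'\le-\big(2(\gamma-\tilde\gamma)-(e^{\mu\tau}-1)\|\lambda\|_\infty\big)\|u\|_2^2-\mu\cM\le-\mu\cL
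\]
for small $\mu$. The result follows from \eqref{equiv}.
\end{proof}

\subsection{Data of a given size}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
We will take $c\le\min\{\kappa_q,1/2\}$. If $\ell=\ell(\gamma,N)$ equals $\gamma^{-1/(2m)}$, then Proposition \ref{global} applies. Otherwise
\[
\gamma^{-\frac1{2m}}<\ell=\min\big\{\gamma^{-\frac1{2j+1}},N^{-\frac1\sigma}\big\}.
\]
We rescale with this length. By \eqref{nueps} and \eqref{norms},
\[
\nu\le\eps\le1,\qquad\cN(v_0)\le1,\qquad\|g\|_q\le c\eps,\quad\text{where }g=(\eps+|d|-a)_+ .
\]
Let $b=g\,\mathbf 1_{\{g>\eps/2\}}$. Then
\[
a-|d|\ge\frac\eps2-b,\qquad\|b\|_1\le\Big(\frac2\eps\Big)^{q-1}\|g\|_q^q\le c\eps .
\]
Define $w$ and $\phi$ by \eqref{weight}, so that $w\le c\eps$. Choose $0<\mu\le\eps/2$ with $e^{\mu\theta}\le2$ and $(e^{\mu\theta}-1)\|d\|_\infty\le\eps/4$.

For almost every $t$ we have $v(t)\in H^1(\R)$, and so $-2\int\phi v^{p+1}v_x=\frac2{p+2}\int wv^{p+2}$. Lemma \ref{kato} and \eqref{delay} now give
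\[
\cL'\le-2\int w(\px^jv)^2+C\int wv^2+\int w|v|^{p+2}+4\int bv^2-\frac{3\eps}4\int\phi v^2-\mu\cM .
\]
On any time interval on which $\|v\|_2\le3$, Lemma \ref{interp} with $\eta=1/5$ yields
\[
\cL'\le C_1\int wv^2-\frac{3\eps}4\int\phi v^2-\mu\cM\le\Big(C_1c-\frac34\Big)\eps\int\phi v^2-\mu\cM,
\]
where $C_1$ depends only on $j,m,p$. If $c\le1/(4C_1)$, then $\cL'\le-\mu\cL$ on such an interval. By \eqref{equiv},
\[
\|v(t)\|_2\le2\cN(v_0)e^{-\mu t/2}\le2
\]
as long as $\|v\|_2\le3$ on $[0,t]$. By continuity the estimate holds for all $t\ge0$. It remains to undo the scaling.
\end{proof}

\section{Lack of stabilization: stationary solutions}\label{S4}

Fix a smooth function $\chi:\R\to[0,1]$ with $\chi(x)=0$ for $x\le-1/2$ and $\chi(x)=1$ for $x\ge1/2$. We will use the following observation twice. The roots of
\begin{equation}\label{polygon}
(-1)^{j+1}\zeta^{2j+1}+1=0
\end{equation}
are the vertices of a regular $(2j+1)$-gon, and none is purely imaginary. Hence each of the half-planes $\re\zeta<0$ and $\re\zeta>0$ contains at least $j$ of them.

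\subsection{Solutions of small amplitude}
The first construction is essentially linear.

\begin{Proposition}\label{small}
Let $\gamma>0$, $0<N\le\infty$ and $\ell_0=\max\{\gamma^{-1/(2m)},\gamma^{-1/(2j+1)}\}$. Then \eqref{stat} holds for some $u_*\in H^{2j+1}(\R)$ with $0<\|u_*\|_2\le N$ and some $\Lambda$ such that $|\Lambda|\le C\gamma$ on $\R$ and $\Lambda\ge\gamma$ for $|x|>\ell_0$.
\end{Proposition}

\begin{proof}
For $(\delta_1,\delta_2)$ in the compact set $\Sigma=\{(\delta_1,\delta_2)\in[0,1]^2:\max\{\delta_1,\delta_2\}=1\}$, let
\[
\Pi(z)=\delta_1(-1)^{j+1}z^{2j+1}+\delta_2(-1)^mz^{2m}+2 .
\]
We have $\re\Pi(i\xi)\ge2$ for real $\xi$. We claim that $\Pi$ has a root on each side of the imaginary axis. If $\delta_1=0$, this holds because $\Pi$ is even and nonconstant. If $\delta_1>0$, we decrease $\delta_2$ to zero. The degree does not change and no root crosses the axis, so the claim follows from the observation on \eqref{polygon}. By Rouch\'e's theorem and the compactness of $\Sigma$, there is $Z\ge1$, depending only on $j$ and $m$, such that the two roots $z_\pm$ can be chosen with $\re z_+<0<\re z_-$ and $|z_\pm|\le Z$.

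Take $\delta_1=(\gamma\ell_0^{2j+1})^{-1}$ and $\delta_2=(\gamma\ell_0^{2m})^{-1}$, which is a point of $\Sigma$, and set
\[
U(x)=\chi(Zx)\re e^{z_+x}+\big(1-\chi(Zx)\big)\re e^{z_-x}.
\]
This function is smooth and decays exponentially with all its derivatives. On the interval $|x|\le1/(2Z)$ we have $U\ge e^{-1/2}\cos\frac12$ and $|\Pi(\px)U|\le C$. Outside this interval $\Pi(\px)U=0$. Let $V=2-\Pi(\px)U/U$ on the interval and $V=2$ outside it. Then
\[
u_*(x)=\eta U(x/\ell_0),\qquad\Lambda(x)=\gamma V(x/\ell_0)-u_*^{p-1}(x)u_*'(x)
\]
satisfy \eqref{stat}. For small $\eta>0$ we have $\|u_*\|_2\le N$ and $|u_*^{p-1}u_*'|\le\gamma$, which finishes the proof.
\end{proof}

\subsection{A stationary wave on an interval}
To reach lengths smaller than $\ell_0$, we balance the dispersion against the nonlinearity. The next lemma imposes $2j+2$ boundary conditions on an equation of order $2j+1$. For $j=1$ and $p=1,2$ it is contained in \cite{GS,FN}.

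\begin{Lemma}\label{wave}
For all integers $j,p\ge1$ there is an even function $Q\in C^\infty([-1,1])$, positive on $(-1,1)$, such that
\begin{equation}\label{Q}
(-1)^{j+1}Q^{(2j+1)}+Q^pQ'=0,\qquad Q^{(n)}(\pm1)=0\quad\text{for }0\le n\le j .
\end{equation}
\end{Lemma}

\begin{proof}
We solve a clamped problem of order $2j$ for the odd function $-Q'$.

\smallskip
\noindent\textbf{Step 1: The Green operator on odd functions.}
Consider the problem
\begin{equation}\label{clamped}
(-1)^jW^{(2j)}=f\ \text{ in }(-1,1),\qquad W^{(n)}(\pm1)=0\quad\text{for }0\le n<j .
\end{equation}
By Boggio's formula \cite[Lemma 2.27]{GGS} in dimension one, its Green function is
\[
G(x,y)=k_j|x-y|^{2j-1}\int_1^{\frac{1-xy}{|x-y|}}(r^2-1)^{j-1}\,dr
=\frac{k_j}2\int_0^{(1-x^2)(1-y^2)}\frac{s^{j-1}\,ds}{\sqrt{s+(x-y)^2}},
\]
with $k_j>0$. The second form comes from the substitution $s=(x-y)^2(r^2-1)$. For odd $f$ the solution of \eqref{clamped} is odd, and on $[0,1]$ it equals
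\[
\cG f(x)=\int_0^1G_o(x,y)f(y)\,dy,\qquad G_o(x,y)=G(x,y)-G(x,-y).
\]
The kernel $G_o$ is continuous and symmetric on $[0,1]^2$. In the range of integration we have $s+(x+y)^2\le(1+xy)^2\le4$, so the mean value theorem gives
\[
\big(s+(x-y)^2\big)^{-1/2}-\big(s+(x+y)^2\big)^{-1/2}\ge\frac{xy}4 .
\]
Therefore
\[
G_o(x,y)\ge\frac{k_j}{8j}\,\psi(x)\psi(y),\qquad\psi(x)=x(1-x^2)^j .
\]
The function $h=\cG1$ is the restriction to $[0,1]$ of the solution of \eqref{clamped} with $f=\operatorname{sgn}x$. It is of class $C^{2j-1}$, hence of class $C^j$. It vanishes at $0$, and it vanishes to order at least $j$ at $1$. Thus $h\le C\psi$. Since $\int_0^1\cG f=\int_0^1hf$, there is $c_0>0$ such that
\begin{equation}\label{cone}
\cG f\ge c_0\,\psi\int_0^1\cG f\qquad\text{for all continuous }f\ge0 .
\end{equation}

\smallskip
\noindent\textbf{Step 2: A fixed point.}
The set
\[
\mathcal K=\Big\{W\in C([0,1]):\ W\ge c_0\psi,\ \int_0^1W=1\Big\}
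\]
is closed and convex, and it contains $h/\int_0^1h$. For $W\in\mathcal K$ put
\[
F_W(x)=\int_x^1W,\qquad \mathcal TW=\frac{\cG(F_W^pW)}{\int_0^1\cG(F_W^pW)} .
\]
We have $F_W^pW\ge c_0^{p+1}\psi\,(\int_x^1\psi)^p$, so the denominator has a positive lower bound on $\mathcal K$. Hence $\mathcal T$ is continuous, and it maps $\mathcal K$ into itself by \eqref{cone}. Moreover $\int_0^1F_W^pW\le1$ and $G_o$ is uniformly continuous, so $\mathcal T(\mathcal K)$ is bounded and equicontinuous. Schauder's theorem provides $W\in\mathcal K$ and $\rho>0$ with $W=\rho\,\cG(F_W^pW)$.

Extend $W$ as an odd function and $F_W$ as an even one, and let $Q=\rho^{1/p}F_W$. Then $Q>0$ on $(-1,1)$, $Q(\pm1)=0$, and $Q'=-\rho^{1/p}W$ solves \eqref{clamped} with $f=Q^pQ'$. This is \eqref{Q}. Smoothness follows from the equation.
\end{proof}

\subsection{Confinement by strong damping}

\begin{Proposition}\label{trap}
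There are $0<\eps_0<1$ and $M\ge1$ with the following property. If $0<\nu\le\eps\le\eps_0$, then
\begin{equation}\label{statscaled}
P_\nu U+U^pU'+VU=0
\end{equation}
for some $U\in H^{2j+1}(\R)$ and $V\in L^\infty(\R)$ such that
\[
0<\|U\|_2\le M,\qquad|V|\le M\eps\ \text{ on }[-1,1],\qquad V\ge1\ \text{ outside }[-1,1].
\]
\end{Proposition}

\begin{proof}
The number $\eps_0$ will be decreased finitely many times. No constant below depends on $\eps$ or $\nu$.

\smallskip
\noindent\textbf{Step 1: The boundary layers.}
The function $e^{\zeta x/\eps}$ solves
\begin{equation}\label{wall}
P_\nu U+\eps^{-2j-1}U=0
\end{equation}
if and only if
\[
(-1)^{j+1}\zeta^{2j+1}+(-1)^m\nu\eps^{2j+1-2m}\zeta^{2m}+1=0 .
\]
This equation is a small perturbation of \eqref{polygon}. So it has roots $\zeta_1,\dots,\zeta_j$ that are close to $j$ distinct roots of \eqref{polygon} in the left half-plane. In particular $\re\zeta_i\le-c_1<0$. The matrix $(\zeta_i^n)$, with $1\le i\le j$ and $j+1\le n\le2j$, is of Vandermonde type, and its inverse is uniformly bounded. Let $A_1,\dots,A_j\in\mathbb C$ solve
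\[
\sum_{i=1}^jA_i\zeta_i^n=\eps^nQ^{(n)}(1),\qquad j+1\le n\le2j,
\]
where $Q$ is given by Lemma \ref{wave}. Then $|A_i|\le C\eps^{j+1}$. The function
\[
U_+(x)=\re\sum_{i=1}^jA_ie^{\zeta_i(x-1)/\eps},\qquad x\ge1,
\]
solves \eqref{wall}. It satisfies $U_+^{(n)}(1)=Q^{(n)}(1)$ for $j<n\le2j$, and
\begin{equation}\label{tail}
|U_+^{(n)}(x)|\le C\eps\,e^{-c_1(x-1)/\eps}\qquad\text{for }x\ge1,\ 0\le n\le j .
\end{equation}
Since $Q^{(n)}(1)=0$ for all $n\le j$, we conclude that
\begin{equation}\label{cauchy}
|U_+^{(n)}(1)-Q^{(n)}(1)|\le C\eps\qquad\text{for }0\le n\le2j .
\end{equation}
Using $j$ roots in the right half-plane, we obtain in the same way a solution $U_-$ of \eqref{wall} on $(-\infty,-1]$ that satisfies the analogues of \eqref{tail} and \eqref{cauchy} at $-1$.

\smallskip
\noindent\textbf{Step 2: The interior.}
Continue each of $U_\pm$ into $[-1,1]$ as the solution of
\[
P_\nu U+U^pU'=0
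\]
that has the same derivatives of orders $0,\dots,2j$ at $\pm1$. As $2m\le2j$ and $\nu\le\eps$, this ordinary differential equation is a regular perturbation, of size $O(\eps)$, of the equation in \eqref{Q}. By \eqref{cauchy} and smooth dependence on data and parameters, both continuations exist on the whole of $[-1,1]$, and
\begin{equation}\label{close}
\|U_\pm-Q\|_{C^{2j+1}([-1,1])}\le C\eps .
\end{equation}

\smallskip
\noindent\textbf{Step 3: Gluing.}
Set $U=\chi U_++(1-\chi)U_-$. This function is of class $C^{2j}$ and piecewise smooth, and it decays exponentially with its derivatives. So $U\in H^{2j+1}(\R)$, and $\|U\|_2\le C$ by \eqref{tail} and \eqref{close}. On $[-1/2,1/2]$, \eqref{close} and \eqref{Q} give
\[
U\ge\tfrac12\min_{|x|\le1/2}Q>0,\qquad|P_\nu U+U^pU'|\le C\eps .
\]
Define
\[
V=\begin{cases}
-(P_\nu U+U^pU')/U,&|x|\le1/2,\\
0,&1/2<|x|\le1,\\
\eps^{-2j-1}-U^{p-1}U',&|x|>1 .
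\end{cases}
\]
Then \eqref{statscaled} holds almost everywhere, and $|V|\le C\eps$ on $[-1,1]$. For $|x|>1$ we have $|U^{p-1}U'|\le C\eps$ by \eqref{tail}, so $V$ is bounded and at least $1$ there.
\end{proof}

Let us return to the original variables. Suppose that
\begin{equation}\label{range}
\ell\ge\gamma^{-\frac1{2m}}\qquad\text{and}\qquad\gamma\ell^{2j+1}\le\eps_0 .
\end{equation}
Then Proposition \ref{trap} applies to the parameters \eqref{nueps}. The functions $u_*=\ell^{-2j/p}U(\cdot/\ell)$ and $\Lambda=\ell^{-2j-1}V(\cdot/\ell)$ satisfy \eqref{stat} and
\begin{equation}\label{trapped}
0<\|u_*\|_2\le M\ell^{-\sigma},\qquad|\Lambda|\le M\gamma\ \text{ on }[-\ell,\ell],\qquad\Lambda\ge\gamma\ \text{ outside }[-\ell,\ell].
\end{equation}

\subsection{Optimality of the threshold}

\begin{proof}[End of the proof of Theorem \ref{T1}]
Let $\ell=\ell(\gamma,N)$ and $\ell_1=M^{1/\sigma}\ell$.

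Suppose first that $\gamma\ell_1^{2j+1}\le\eps_0$. Then $\ell<\gamma^{-1/(2j+1)}$, and \eqref{ell} forces $\ell\ge N^{-1/\sigma}$. The length $\ell_1$ satisfies \eqref{range}, and $M\ell_1^{-\sigma}=\ell^{-\sigma}\le N$. So (ii) follows from \eqref{trapped} with $\ell_1$ in place of $\ell$.

Suppose next that $\gamma\ell_1^{2j+1}>\eps_0$. Then $\gamma^{-1/(2j+1)}\le C\ell$. As $\gamma^{-1/(2m)}\le\ell$, we have $\ell_0\le C\ell$, and (ii) follows from Proposition \ref{small}.

Finally, take $\lambda_0=\Lambda$ and $\lambda=0$. Then $\cN(u_*)=\|u_*\|_2\le N$ and $D_\gamma(\Lambda,0)\le C\gamma(2C\ell)^{1/q}$. After enlarging $C$, this is the upper bound in \eqref{law}. The lower bound follows from (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Apply Theorem \ref{T1}(ii) with $\gamma=\gamma_0$ and $N=\infty$. The function $g=(\gamma_0-\Lambda)_+$ satisfies $\|g\|_q\le C\gamma_0^{1-1/(2mq)}$. Consider the two choices
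\[
(\lambda_0,\lambda,\beta_0,\beta)=\Big(\Lambda+g,\ -g,\ 0,\ \frac{e^\tau+1}2\,g\Big)
\qquad\text{and}\qquad
(\lambda_0,\lambda,\beta_0,\beta)=(\Lambda,0,g,0).
\]
Both satisfy \eqref{cgk1} with $\gamma_1=0$. In both we have $\lambda_0+\lambda=\Lambda$, so $u_*$ is a stationary solution of \eqref{main}. Moreover
\[
\|\beta_0+\beta\|_q\le Ce^\tau\gamma_0^{1-\frac1{2mq}}<c_*\gamma_0^\alpha
\]
for large $\gamma_0$. If $m<j$, we may take $\alpha=1-\frac1{2jq}$, and then \eqref{cgk2} holds for a suitable $c_*$. Since $u_*\in H^{2j+1}(\R)$ is a strong solution, it is also a mild solution in the class $C([0,T];L^2(\R))\cap L^2(0,T;H^j(\R))$ used in \cite{CGK}.
\end{proof}

\section{Damped system with quadratic nonlinearity}\label{S5}

In this section $p=1$, and the examples have $\lambda=0$.

\subsection{Increasing the damping}

\begin{proof}[Proof of Theorem \ref{T2}]
We use Theorem \ref{T1} with $q=1$. Let $\ell=\gamma^{-1/(2m)}$. Then $\nu=\eps$ in \eqref{nueps}, and $\eps\to0$ as $\gamma\to\infty$, so \eqref{range} holds for large $\gamma$. Let $\Lambda_2$ be the coefficient in \eqref{trapped}. Let $\Lambda_1=\Lambda_2$ on $I=[-\ell,\ell]$ and $\Lambda_1=\gamma$ elsewhere. For both coefficients,
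\begin{equation}\label{both}
D_\gamma(\Lambda_i,0)\le4M\gamma\ell .
\end{equation}
For small $N$ we have $\ell(\gamma,N)=\gamma^{-1/(2j+1)}=\eps^{-1/(2j+1)}\ell$. So Theorem \ref{T1}(i) applies to small data when $\gamma$ is large. Together with \eqref{trapped}, this proves (ii).

Now let $\lambda_0=\Lambda_1$, let $u$ be any solution, and rescale with the length $\ell$. In \eqref{scaled} we have $d=0$, $|a|\le M\eps$, and $a=\eps$ outside $[-1,1]$. Put $E=\|v\|_2^2$ and $E_0=\int_{-1}^1v^2$. The energy identity gives
\begin{equation}\label{E}
E'\le-2\eps E+4M\eps E_0 .
\end{equation}
Fix $\Phi\in C_c^\infty(\R)$ with $\Phi'=1$ on $[-1,1]$ and $\Phi'\ge-1/(4M)$ on $\R$. Let $\varphi(x)=\eps^{-1/3}\Phi(\eps^{1/3}x)$. Then
\[
\varphi'\ge\mathbf 1_{[-1,1]}-\frac1{4M},\qquad\|\varphi^{(n)}\|_2=C_n\eps^{\frac n3-\frac12}.
\]
Since $2j+1\ge3$, the formal adjoint $P_\nu^*$ satisfies $\|P_\nu^*\varphi+a\varphi\|_2\le C\eps^{1/2}$. Testing \eqref{scaled} against $\varphi$, we obtain
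\begin{equation}\label{J}
\frac d{dt}\int\varphi v=\frac12\int\varphi'v^2-\int(P_\nu^*\varphi+a\varphi)v\ge\frac{E_0}2-\frac E{8M}-C\sqrt{\eps E}.
\end{equation}
Let $F=E-8M\eps\int\varphi v$. Then $|F-E|\le C\sqrt{\eps E}\le E/2+C\eps$. By \eqref{E} and \eqref{J},
\[
F'\le-\eps E+C\eps\sqrt{\eps E}\le-\frac\eps2E+C\eps^2\le-\frac\eps3F+C\eps^2 .
\]
Hence $\limsup_{t\to\infty}E(t)<C_2\eps$, with $C_2$ independent of $\gamma$ and of the solution.

Thus there is a time $t_0$ at which $\|u(t_0)\|_2\le N:=(C_2\eps)^{1/2}\ell^{-\sigma}$. For this $N$,
\[
\frac{\ell(\gamma,N)}\ell\ge\min\Big\{\eps^{-\frac1{2j+1}},(C_2\eps)^{-\frac1{2\sigma}}\Big\}\longrightarrow\infty\qquad\text{as }\gamma\to\infty .
\]
By \eqref{both}, we have $D_\gamma(\Lambda_1,0)<c\gamma\ell(\gamma,N)$ for all large $\gamma$. Theorem \ref{T1}(i), applied from the time $t_0$, proves (i).
\end{proof}

\subsection{The constants for the KdV--Burgers equation}
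From now on $j=m=p=1$.

\begin{proof}[Proof of Theorem \ref{T3}(i)]
The lower bound is Proposition \ref{global}. For $r>0$ let
\[
f_r(x)=\sech^r(x/r),\qquad\beta_r(x)=(1+1/r)\sech^2(x/r).
\]
Then $f_r''=(1-\beta_r)f_r$, and $f_r'$ and $f_r'''/f_r$ are bounded. If $q>1$ and $r=q-1$, then $\beta_r^q$ is proportional to $f_r^{2q'}$, and so
\[
\|f_r'\|_2^2+\|f_r\|_2^2=\int\beta_rf_r^2=\|\beta_r\|_q\|f_r\|_{2q'}^2 .
\]
As $f_r$ is the minimizer in \eqref{kappa}, this gives $\|\beta_r\|_q=\kappa_q$. If $q=1$, then $\|\beta_r\|_1=2(1+r)\to\kappa_1$ as $r\to0$.

Fix $r,\eta>0$. Let $k^2=(1+\eta)\gamma$ and $u_*(x)=k^2f_r(kx)$. Then \eqref{stat} holds with
\[
\Lambda=\frac{u_*''-u_*'''}{u_*}-u_*'=k^2\big(1-\beta_r(kx)\big)+O(k^3),
\]
where the error is uniform in $x$. For small $\gamma$ we thus have $\Lambda\ge\gamma-k^2\beta_r(kx)$ and $\|u_*\|_2=k^{3/2}\|f_r\|_2\le N$. Therefore
\[
R(\gamma,N)\le k^{2-\frac1q}\|\beta_r\|_q=\big((1+\eta)\gamma\big)^{1-\frac1{2q}}\|\beta_r\|_q .
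\]
Since $\eta$ and $r$ are arbitrary, the limit is $\kappa_q$.
\end{proof}

For (ii) we need to prescribe the shape of the defect. So we replace the gluing in Proposition \ref{trap} by a shooting argument. Let $Q$ be given by Lemma \ref{wave}. Integrating \eqref{Q} twice, we find
\begin{equation}\label{cn}
Q''+\tfrac12Q^2=s_0,\qquad Q'^2=2s_0Q-\tfrac13Q^3,
\end{equation}
with $s_0=Q''(\pm1)$. We have $s_0>0$ because $Q(0)>0$. The Cauchy data of $Q$ at $-1$ and $1$ coincide, so $Q$ extends to a $2$-periodic solution of $Q'''+QQ'=0$.

\begin{Lemma}\label{shoot}
Let $L>0$ and $0\le\beta\in C_c^\infty(-1,1)$ satisfy
\begin{equation}\label{gain}
\int_{-1}^1\big(Q'^2+(L^2-\beta)Q^2\big)<0 .
\end{equation}
For every sufficiently small $\nu>0$ there are $0\ne U\in H^3(\R)$ and $V\in L^\infty(\R)$ such that
\[
U'''-\nu U''+UU'+VU=0,\qquad V\ge\nu(L^2-\beta).
\]
\end{Lemma}

\begin{proof}
Let $Y$ solve
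\begin{equation}\label{cavity}
Y'''-\nu Y''+YY'+\nu(L^2-\beta)Y=0
\end{equation}
with $(Y,Y',Y'')(1)=(0,0,s_0)$. As $\nu\to0$ we have $Y\to Q$ in $C^2([-2,1])$. Since $Q'$ changes sign at $-1$, there are points $x_\nu\to-1$ with $Y'(x_\nu)=0$. Multiplying \eqref{cavity} by $Y$ and integrating over $(x_\nu,1)$, we get
\[
Y(x_\nu)\Big(Y''(x_\nu)+\tfrac13Y(x_\nu)^2\Big)=\nu\int_{x_\nu}^1\big(Y'^2+(L^2-\beta)Y^2\big).
\]
The second factor on the left tends to $s_0>0$, and the integral tends to the negative number in \eqref{gain}. So $Y(x_\nu)<0<Y(0)$ for all small $\nu$. Fix such a $\nu$.

Let $k$ be large and $K=k^2(k+\nu)$. We use the factorization
\begin{equation}\label{factor}
z^3-\nu z^2+K=(z+k)\big(z^2-(k+\nu)z+k(k+\nu)\big).
\end{equation}
Set $U=s_0k^{-2}e^{-k(x-1)}$ for $x\ge1$. Continue $U$ to the left as the solution of \eqref{cavity} with the Cauchy data $(s_0k^{-2},-s_0k^{-1},s_0)$ at $1$. As $k\to\infty$ we have $U\to Y$ in $C^2([-2,1])$. Hence the function
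\[
S[U]=U-\frac{U'}k+\frac{U''}{k(k+\nu)}
\]
tends to $Y$ uniformly on $[-2,1]$, and for large $k$ it vanishes at some $x_*\in(x_\nu,0)$.

On $(-\infty,x_*]$ we redefine $U$ as the solution of the linear equation $S[U]=0$ with the same values $U(x_*)$ and $U'(x_*)$. Then $U''$ is also continuous at $x_*$. The roots of the quadratic factor in \eqref{factor} have positive real part, so $U\in H^3(\R)$. By \eqref{factor}, we have $U'''-\nu U''+KU=0$ outside $[x_*,1]$.

On $(-\infty,x_*]$ the derivative of $U'^2+k(k+\nu)U^2$ is $2(k+\nu)U'^2\ge0$. It follows that $|U'|=O(k)$ there, and the same bound is clear on $[1,\infty)$. Define $V=\nu(L^2-\beta)$ on $[x_*,1]$ and $V=K-U'$ elsewhere. Since $K\ge k^3$, the pair $U,V$ has the required properties for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(ii)]
Let $L$ and $\beta$ satisfy \eqref{gain}, and take $\ell=L\gamma^{-1/2}$. In \eqref{nueps} we then have $\nu=\ell$ and $\eps=L^2\nu$. For large $\gamma$, Lemma \ref{shoot} and the scaling give a nonzero solution of \eqref{stat} with $\Lambda\ge\gamma-\ell^{-2}\beta(\cdot/\ell)$. Hence
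\[
R(\gamma,\infty)\le L^{\frac1q-2}\|\beta\|_q\,\gamma^{1-\frac1{2q}} .
\]
We optimize over $\beta$ by duality, and then over $L$. With the norms of $Q$ taken on $(-1,1)$, this gives
\[
\limsup_{\gamma\to\infty}\frac{R(\gamma,\infty)}{\gamma^{1-\frac1{2q}}}\le J_q(Q):=\inf_{L>0}L^{\frac1q-2}\,\frac{\|Q'\|_2^2+L^2\|Q\|_2^2}{\|Q\|_{2q'}^2}.
\]
The number $J_q(Q)$ does not change when $Q$ is dilated or multiplied by a positive constant. By \eqref{cn}, we may therefore replace $Q$ by one arch $f$ of the equation $f'^2=f-f^3$, which rises from $0$ to $1$ and returns to $0$. In terms of Euler's beta function,
\[
\|f'\|_2^2=\mathrm B(\tfrac34,\tfrac32),\qquad\|f\|_2^2=\mathrm B(\tfrac54,\tfrac12),\qquad\|f\|_4^4=\mathrm B(\tfrac94,\tfrac12)=\tfrac57\|f\|_2^2 .
\]
In particular $\|f'\|_2^2\|f\|_2^2=8\pi/15$. Minimizing in $L$, we obtain
\[
J_1(f)=2\|f'\|_2\|f\|_2=K_1,\qquad
J_2(f)=\frac43\big(3\|f'\|_2^2\|f\|_2^2\big)^{1/4}\frac{\|f\|_2}{\|f\|_4^2}=K_2 .
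\]
Numerically, $K_1=2.588\ldots$ and $K_2=2.3622\ldots$, while $\kappa_1=2$ and $\kappa_2=2.3094\ldots$.
\end{proof}

\section{Concluding remarks}\label{S6}

\subsection{Dissipation of lower order}
When $m<j$, as in the fifth-order KdV--Burgers equation with $j=2$ and $m=1$, the stability criterion of \cite{CGK} can be repaired in two ways. One may replace $j$ by $m$ in the exponent of \eqref{cgk2} and use the constant of Proposition \ref{global}. Alternatively, one may keep the exponent, use a sufficiently small constant, and restrict the data when $\gamma=\gamma_0-\gamma_1$ exceeds $1$. By Theorem \ref{T1}, the restriction $\cN(u_0)\le\gamma^{\sigma/(2j)}$ suffices, and its order is optimal as $\gamma\to\infty$.

\subsection{Open questions}
We have not determined whether $R(\gamma,\infty)/\gamma^{1-1/(2mq)}$ has a limit as $\gamma\to\infty$. For the KdV--Burgers equation and $q=1,2$, its limit points lie in $[\kappa_q,K_q]$. Nor have we studied the stability of the confined waves.

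The definition of $R$, like the hypotheses of \cite{CCKR,KP,CGK}, puts no upper bound on $\lambda_0$. The waves of Proposition \ref{trap} use a damping of size about $\gamma\eps^{-2j-2}$ outside the interval. For $p=1$ and $\ell=\gamma^{-1/(2m)}$, Theorem \ref{T2} shows that a damping of size $\gamma$ is not enough. It would be interesting to find the smallest damping that confines a wave.

\begin{thebibliography}{99}

\bibitem{CGK} R. de A. Capistrano--Filho, F. A. Gallego and V. Komornik, \emph{A qualitative study of the generalized dispersive systems with time--delay: The unbounded case}, arXiv:2303.06693.

\bibitem{CCKR} M. M. Cavalcanti, V. N. Domingos Cavalcanti, V. Komornik and J. H. Rodrigues, \emph{Global well-posedness and exponential decay rates for a KdV--Burgers equation with indefinite damping}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 31 (2014), 1079--1100.

\bibitem{DN} G. G. Doronin and F. M. Natali, \emph{An example of non-decreasing solution for the KdV equation posed on a bounded interval}, C. R. Math. Acad. Sci. Paris 352 (2014), 421--424.

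\bibitem{FN} A. V. Faminskii and A. A. Nikolaev, \emph{On stationary solutions of KdV and mKdV equations}, arXiv:1509.09272.

\bibitem{GP} F. A. Gallego and A. F. Pazoto, \emph{On the well-posedness and asymptotic behavior of the generalized KdV--Burgers equation}, arXiv:1509.08148.

\bibitem{GGS} F. Gazzola, H.-C. Grunau and G. Sweers, \emph{Polyharmonic Boundary Value Problems}, Lecture Notes in Math. 1991, Springer, 2010.

\bibitem{GS} O. Goubet and J. Shen, \emph{On the dual Petrov--Galerkin formulation of the KdV equation on a finite interval}, Adv. Differential Equations 12 (2007), 221--239.

\bibitem{Kato} T. Kato, \emph{On the Cauchy problem for the (generalized) Korteweg--de Vries equation}, in Studies in Applied Mathematics, Adv. Math. Suppl. Stud. 8, Academic Press, 1983, 93--128.

\bibitem{KT} M. Keel and T. Tao, \emph{Endpoint Strichartz estimates}, Amer. J. Math. 120 (1998), 955--980.

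\bibitem{Keller} J. B. Keller, \emph{Lower bounds and isoperimetric inequalities for eigenvalues of the Schr\"odinger equation}, J. Math. Phys. 2 (1961), 262--266.

\bibitem{KP} V. Komornik and C. Pignotti, \emph{Well-posedness and exponential decay estimates for a Korteweg--de Vries--Burgers equation with time-delay}, Nonlinear Anal. 191 (2020), 111646; arXiv:1906.02488.

\bibitem{MP} C. Mu\~noz and G. Ponce, \emph{Breathers and the dynamics of solutions in KdV type equations}, Comm. Math. Phys. 367 (2019), 581--598.

\bibitem{NP} S. Nicaise and C. Pignotti, \emph{Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks}, SIAM J. Control Optim. 45 (2006), 1561--1585.

\bibitem{Nagy} B. Sz.-Nagy, \emph{\"Uber Integralungleichungen zwischen einer Funktion und ihrer Ableitung}, Acta Sci. Math. (Szeged) 10 (1941), 64--74.

\end{thebibliography}

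\end{document}
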